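# Activity preserving network reconstruction has approximation exponent 1/2 unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the reconstruction of an unobserved network from the orders in which its nodes become active. Given such sequences on $n$ nodes, the task is to choose $k$ arcs that connect as many activations as possible to the sources of their sequences. Bonchi et al. (2013) proposed this model-free formulation and applied a greedy heuristic to it. We show that the worst-case ratio of the heuristic is $\Theta(\min\{k,n^2/k\})$. Our main result is that, for $k=\lceil n^\alpha\rceil$ with any fixed rational $0<\alpha<2$, it is NP-hard to beat the square root of this ratio by a factor $n^\varepsilon$. This holds even if $k$ arcs explain all the data, and even if the algorithm may exceed the budget by a sufficiently small constant multiple of $\log n$. For $k\ge n$ we match the lower bound, up to $n^\varepsilon$, with a deterministic $O(n/\sqrt k)$-approximation. The same algorithm has ratio $O(\sqrt n)$ for every budget, while $n^{1/2-\varepsilon}$ is impossible unless P = NP.

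**Keywords** Information propagation · Network reconstruction · Hardness of approximation

## 1 Introduction

Records of information propagation often show who became active, and in what order, but not the links that the information followed. Bonchi et al. (2013) suggested recovering these links without a propagation model. Their MAXCOVER problem asks for $k$ arcs of a graph that keep as many activated nodes as possible reachable from the sources of the observed traces. When the graph is unknown they take it to be complete, so that every earlier node of a trace is a possible parent. In their experiments on real data, this approach was competitive with a dedicated model-based method.

In this paper we ask how well any efficient algorithm can solve this reconstruction problem. As an example, take the sequences $(1,3,4,5)$ and $(2,3,5,4)$, with sources 1 and 2. There are six activations to explain. Four arcs leaving the sources explain at most four of them. The arcs $(1,3),(2,3),(3,4),(3,5)$ explain all six, because both traces share node 3 as a *hub*.

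The negative results of Bonchi et al. use traces from which chosen arcs are missing, so they do not cover reconstruction. In a complete graph a single arc can bypass any obstacle placed in a trace. Such shortcuts help algorithms, and they are the main difficulty in proving a lower bound. Our results, for $n$ nodes and budget $k$, are the following.

- For $k=\lceil n^\alpha\rceil$, with fixed rational $0<\alpha<2$ and fixed $\varepsilon>0$, it is NP-hard to approximate the coverage within $n^{-\varepsilon}\min\{\sqrt k,\,n/\sqrt k\}$. This remains true when $k$ arcs explain every activation and the algorithm may use $(1+\gamma\ln n)k$ arcs, for a constant $\gamma=\gamma(\alpha,\varepsilon)>0$ (Theorem 1).
- The worst-case ratio of the greedy algorithm is $\Theta(\min\{k,n^2/k\})$ (Theorem 2).
- An algorithm based on hubs has ratio at most $10\min\{\sqrt n,\,n/\sqrt k\}$ (Theorem 3).

Hence, for $1\le\alpha<2$ and assuming P ≠ NP, the best approximation exponent is exactly $1-\alpha/2$. In this range the guarantee of the greedy algorithm can be improved to its square root, and no further polynomial improvement is possible. For $\alpha<1$ our bounds do not meet.

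Sect. 2 reviews earlier work. Sect. 3 defines the problem and proves the lower bound, Sect. 4 analyzes the algorithms, and Sect. 5 lists open questions.

## 2 Related work

Gomez-Rodriguez et al. (2010) infer a network from cascades, and Mathioudakis et al. (2011) sparsify a known one, both under probabilistic propagation models. Bonchi et al. (2013) replace likelihood by coverage. They prove NP-hardness for general acyclic traces and give tree traces on which the greedy algorithm loses a factor $\Omega(k)$. They also ask whether linear programming leads to other efficient algorithms. Theorem 1 limits what any such algorithm can achieve.

The closest results concern explaining *all* activations with few links. Fyson et al. (2010) approach this task through set covering. For undirected networks, Huang et al. (2017) prove that it is NP-hard to approximate within $\Omega(\log n)$. They derive an $O(\log n+\log T)$-approximation for $T$ sequences from the work of Angluin et al. (2015). Their lower bound says that an efficient algorithm with too small a budget must leave some activation unexplained. Ours says that it must leave all but a polynomially small fraction unexplained, and it also holds for undirected networks. We know of no earlier polynomial-factor hardness for the budgeted reconstruction problem.

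Several ingredients of our proofs are borrowed. Bonchi et al. and Huang et al. both encode a covering problem in the links at a single node, and we use this gadget. Placing many nodes behind a hard instance is a familiar way to create a large gap (Kempe et al. 2003). Our overlapping addresses are those of de Bruijn graphs. The new step is to compose the gadgets so that shortcuts of every length fail, with parameters that match the upper bound. On the algorithmic side, hitting long sequences with a few hubs goes back at least to Ullman and Yannakakis (1991), and a similar split of demands is used for directed Steiner forest (Feldman et al. 2012). Our treatment of small budgets resembles the elementary $O(n/k)$-approximation for densest $k$-subgraph (Feige et al. 2001).

## 3 Problem definition

We use the definitions of Bonchi et al. (2013), specialized to the complete graph.

**Traces.** Let $V$ be a set of $n$ nodes. Any ordered pair of distinct nodes may be chosen as an arc. A *trace* is a sequence $\phi=(v_0,v_1,\dots,v_\ell)$ of distinct nodes, with *source* $v_0$. The input is a list $\Pi$ of traces, in which a sequence may be repeated. An *activation* is a pair $(\phi,v_j)$ with $j\ge1$, and $M$ denotes the total number of activations.

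**Definition 1** (COVERAGE) An arc set $A'$ *covers* the activation $(\phi,v_j)$ if there are indices $0=j_0<j_1<\dots<j_p=j$ with $(v_{j_{i-1}},v_{j_i})\in A'$ for all $1\le i\le p$. The *coverage* $C(A')$ is the number of covered activations.

**Problem 1** (RECONSTRUCTION) Given $V$, $\Pi$ and an integer $1\le k\le n(n-1)$, find a set $A'$ of at most $k$ arcs that maximizes $C(A')$.

We write OPT for the optimum. An algorithm has *ratio* $\rho\ge1$ if its coverage is always at least $\mathrm{OPT}/\rho$.

### 3.1 Problem characterization

**Theorem 1** *Fix a rational $\alpha\in(0,2)$ and $\varepsilon>0$, and let $\delta=\min\{\alpha/2,\,1-\alpha/2\}$. There is a constant $\gamma>0$ such that, for instances of RECONSTRUCTION with $k=\lceil n^\alpha\rceil$, it is NP-hard to distinguish the following cases.*

- *Yes: some set of at most $k$ arcs covers all $M$ activations.*
- *No: every set of at most $(1+\gamma\ln n)k$ arcs covers fewer than $M/n^{\delta-\varepsilon}$ activations.*

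*In particular, no polynomial-time algorithm has ratio $n^{\delta-\varepsilon}$ on these instances unless P = NP.*

The proof uses two known facts. A *hitting set* for a family $\mathcal F$ of nonempty subsets of $U$ is a subset of $U$ that meets every member of $\mathcal F$. The first fact is the hardness of set cover, in its dual form.

**Fact 1** (Raz and Safra 1997; Dinur and Steurer 2014) *There is a constant $\gamma_0>0$ for which the following is NP-hard. Given $(U,\mathcal F)$ and an integer $1\le\tau\le|U|$, put $N=|U|+|\mathcal F|$ and $\beta=\gamma_0\ln N$. Distinguish the case that some hitting set has size at most $\tau$ from the case that every hitting set has size greater than $\beta\tau$.*

**Fact 2** (Bellare and Rompel 1994) *Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent random variables in $[0,1]$, with mean $\mu$. For every $\lambda>0$,*
$$\Pr[|X-\mu|\ge\lambda]\le 8\left(\frac{t\mu+t^2}{\lambda^2}\right)^{t/2}.$$

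The idea of the reduction is as follows. A trace walks through a layered network with $W$ addresses per layer and about $D$ choices per stage, and it ends in $c$ leaves. Each stage tests a proposed hitting set against a random member of $\mathcal F$. If there is no small hitting set, almost every trace fails some test. An arc that skips a few layers serves too few traces to repair these failures. An arc that skips many layers serves at most a fraction $c/W^2$ of the traces. So a budget of about $WD$ such arcs reaches about $Dc^2/W$ leaves per trace, and we can take $c=\sqrt{W/D}$. This is roughly $n/\sqrt k$.

#### 3.1.1 The construction

Fix integer constants $R>a\ge2$ with $R-a$ even. They are chosen in Sect. 3.1.3. Take an instance of Fact 1. We may assume that $\mathcal F$ is nonempty and that $N$ exceeds any required constant. Choose a prime $b$ with $N^3\le b\le2N^3$, and set
$$L=32RN^2,\qquad W=b^R,\qquad D=b^a,\qquad c=b^{(R-a)/2},\qquad k_0=2\tau LWD.$$
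Then $c^2=W/D$ and $2LN\le 64Rb\le b^2$.

**Nodes.** An *address* is a word $w\in\mathbb F_b^R$. The nodes lie in layers $0,\dots,2L+1$.

- For $0\le i\le L$, layer $2i$ has a *gate* $(2i,w)$ for each address $w$.
- For $1\le i\le L$, layer $2i-1$ has an *element node* $(2i-1,w,u)$ for each address $w$ and each $u\in U$.
- Layer $2L+1$ has a *leaf* $(2L+1,w)$ for each address $w$.

Partition the leaves into blocks of size $c$, and let $B(w)$ be the block that contains $(2L+1,w)$. Fix a linear order of all nodes in which the layers appear in increasing order. The number of nodes $n_0$ is at most $2LNW$, so
$$n_0\le b^{R+2},\qquad b^{R+a}\le k_0\le b^{R+a+2}.\tag{1}$$

**Traces.** Define offsets by $o_0=0$, by $o_j=o_{j-1}+1$ for odd $j$, and by $o_j=o_{j-1}+a$ for even $j\ge2$. A trace is specified by *symbols*
$$z_1,\dots,z_{o_{2L}+R},\ y_1,\dots,y_L\in\mathbb F_b.$$
Its address in layer $j\le2L$ is $w_j=(z_{o_j+1},\dots,z_{o_j+R})$. Fix a map $\sigma:\mathbb F_b\to\mathcal F$ under which every set has at least $\lfloor b/|\mathcal F|\rfloor\ge b/(2N)$ preimages. The trace consists of the following nodes, listed in the fixed order:

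- the gates $(2i,w_{2i})$, for $0\le i\le L$;
- the element nodes $(2i-1,w_{2i-1},u)$, for $1\le i\le L$ and $u\in\sigma(y_i)$;
- the leaves in $B(w_{2L})$.

There are $O(N^2)\le b$ symbols, so we can assign them distinct points of $\mathbb F_b$. Let $h=24R^3$. For each polynomial over $\mathbb F_b$ of degree less than $h$, the list $\Pi$ contains the trace whose symbols are the values of the polynomial at these points. Thus $|\Pi|=b^h$, and the construction takes deterministic polynomial time. By interpolation, any $h$ symbols of a uniformly random trace are independent and uniform.

**Links.** *Stage $i$* is the passage from layer $2i-1$ to layer $2i$. A *link* of stage $i$ is a triple $(i,w,w')$ in which the last $R-a$ symbols of $w$ are the first $R-a$ symbols of $w'$. Each stage has $WD$ links. In a random trace, $(i,w_{2i-1},w_{2i})$ is a uniformly random link of stage $i$, independent of $y_i$.

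#### 3.1.2 Coverage in the two cases

**Lemma 1** *If there is a hitting set of size at most $\tau$, then some set of at most $k_0$ arcs covers every activation.*

*Proof* Let $H$ be the hitting set. Choose three groups of arcs.

1. For $1\le i\le L$, join each gate $(2i-2,w)$ to all nodes $(2i-1,w',u)$ such that $w'$ begins with the last $R-1$ symbols of $w$. This takes at most $LWbN$ arcs.
2. For each link $(i,w,w')$ and each $u\in H$, join $(2i-1,w,u)$ to $(2i,w')$. This takes at most $\tau LWD$ arcs.
3. Join each gate $(2L,w)$ to the first leaf of $B(w)$, and join consecutive leaves within each block. This takes at most $2W$ arcs.

The first and third groups together have at most $LWb^2\le LWD$ arcs, so the total is at most $k_0$.

Suppose that the gate of a trace in layer $2i-2$ is reached. The first group reaches all its element nodes in layer $2i-1$. Since $H$ meets $\sigma(y_i)$, the second group reaches its gate in layer $2i$. By induction all its gates and element nodes are reached, and the third group reaches its leaves. □

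**Lemma 2** *If every hitting set has size greater than $\beta\tau$, then every set $A'$ of at most $\beta k_0/4$ arcs satisfies $C(A')\le b^2|\Pi|$.*

*Proof* Since $U$ is a hitting set, we have $\beta\tau<N$. Hence
$$|A'|\le\tfrac12\beta\tau LWD\le\tfrac12NLWD.\tag{2}$$

Choose a trace uniformly from $\Pi$. An arc *occurs* if both its ends are in the trace. An arc from layer $j$ to layer $j'$ has *span* $j'-j$, and it *crosses* stage $i$ if $j\le2i-1$ and $j'\ge2i$. It is *long* if its span exceeds $R$, and *short* otherwise. If a leaf of the trace is covered, then every stage is crossed by an arc of $A'$ that occurs.

*Step 1: long arcs rarely occur.* Consider a long arc from layer $j$ to layer $j'$. Its tail is not a leaf, so it belongs to the trace for at most one value of $w_j$. Its head belongs to the trace for at most $c$ values of $w_{j''}$, where $j''=\min\{j',2L\}$. Since $j''-j\ge R$, these two addresses use disjoint symbols. The arc therefore occurs with probability at most $c/W^2$. By (2),
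$$\Pr[\text{some long arc of }A'\text{ occurs}]\le\frac{NLWD}{2}\cdot\frac c{W^2}=\frac{NL}{2c}.\tag{3}$$

*Step 2: many stages are blocked in expectation.* For $1\le i\le L-R$, call stage $i$ *blocked* if no short arc of $A'$ that crosses it occurs. A short arc crossing this stage has both ends in the layers
$$\max\{0,2i-R\},\ \dots,\ 2i+R-1.\tag{4}$$
These layers contain no leaves.

We first consider arcs of span 1. A link $(i,w,w')$ *proposes* the set of all $u\in U$ for which $A'$ contains the arc from $(2i-1,w,u)$ to $(2i,w')$. Call the link *weak* if this set has size at most $\beta\tau$. Different links involve different arcs, so by (2) at least half of the $LWD$ links are weak. If $q_i$ is the fraction of weak links in stage $i$, then
$$\sum_{i\le L-R}q_i\ge L/2-R\ge L/4.$$
The set proposed by a weak link misses some member of $\mathcal F$. Conditioned on the trace using that link, $\sigma(y_i)$ equals this member with probability at least $1/(2N)$. In that event no span-1 arc of $A'$ crossing stage $i$ occurs. The expected number of stages $i\le L-R$ not crossed by an occurring span-1 arc of $A'$ is thus at least $L/(8N)$.

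Now consider an arc of span between 2 and $R$ whose ends are not leaves. The offsets of its two layers differ by at least $a+1$. Since $a+1\le R$, the two addresses together involve at least $R+a+1$ distinct symbols. The arc therefore occurs with probability at most $1/(bWD)$. It crosses at most $R$ stages. By (2), the expected number of stages crossed by occurring arcs of $A'$ of this kind is at most
$$\frac{NLWD}{2}\cdot\frac{R}{bWD}\le\frac{RL}{2N^2}\le\frac{L}{16N}.$$
Subtracting, the expected number of blocked stages is at least $L/(16N)=2RN$.

*Step 3: almost every trace has a blocked stage.* Split the stages $i\le L-R$ into residue classes modulo $2R$. For some class, the number $X$ of blocked stages in the class has mean $\mu\ge N$.

Whether stage $i$ is blocked depends only on the part of the trace in the layers (4). This part is determined by at most $2R(R+1)\le4R^2$ symbols. For two stages of the same class, the ranges (4) are more than $R$ layers apart, so their symbols are disjoint. As $h=6R\cdot4R^2$, the indicators summed in $X$ are $6R$-wise independent. Fact 2 with $t=6R$ and $\lambda=\mu$ gives, for large $N$,
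$$\Pr[\text{no stage is blocked}]\le8\left(\frac{12R}{N}\right)^{3R}\le N^{-2R}\le\frac1c.\tag{5}$$
The last inequality uses $c\le b^{R/2}$ and $b\le N^4$.

*Step 4: counting activations.* If some stage is blocked and no long arc of $A'$ occurs, then no leaf is covered. A trace has $c$ leaves and at most $L(|U|+1)\le LN$ other activations. By (3) and (5),
$$\frac{C(A')}{|\Pi|}\le LN+c\left(\frac{NL}{2c}+\frac1c\right)\le2LN\le b^2.\qquad\square$$

#### 3.1.3 Choosing the parameters

*Proof of Theorem 1* Let $\bar\alpha=\max\{\alpha,1\}$. Given $R$, let $a$ be the least integer of the same parity as $R$ with $R+a\ge\bar\alpha(R+2)$. Then $a\ge2$, and $a/R\to\bar\alpha-1<1$ as $R\to\infty$. Consequently
$$\delta_R:=\alpha\,\frac{(R-a)/2-2}{R+a+3}\ \longrightarrow\ \frac{\alpha(2-\bar\alpha)}{2\bar\alpha}=\delta.$$
Fix $R$ so large that $a<R$ and $\delta_R>\max\{0,\delta-\varepsilon\}$, and carry out the construction.

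Put $n=\lceil k_0^{1/\alpha}\rceil$. By (1), $n\ge b^{(R+a)/\alpha}\ge b^{R+2}\ge n_0$. Add $n-n_0$ nodes that belong to no trace, and let $k=\lceil n^\alpha\rceil$. For large $N$,
$$k_0\le n^\alpha\le k\le2k_0\le b^{R+a+3}.\tag{6}$$
In particular $n$ is polynomial in $N$.

If there is a hitting set of size at most $\tau$, Lemma 1 gives the Yes case.

Suppose instead that every hitting set has size greater than $\beta\tau$. We have $\beta k_0/4\ge\gamma_0k\ln N/8$ and $\ln n=O(\ln N)$. So $\beta k_0/4\ge(1+\gamma\ln n)k$ for a suitable constant $\gamma>0$ and all large $N$. Every trace has $c$ leaves, so $M\ge c|\Pi|$. By Lemma 2 and (6), any set of at most $(1+\gamma\ln n)k$ arcs has coverage at most
$$\frac{b^2}{c}M=\frac{M}{b^{(R-a)/2-2}}\le\frac{M}{n^{\delta_R}}<\frac{M}{n^{\delta-\varepsilon}}.$$
This is the No case. □

All traces in the construction follow one linear order of the nodes. An undirected edge could be used in only one direction, so Theorem 1 also holds for undirected networks.

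The logarithmic excess in the budget has the right order for these instances. All activations are covered exactly when each has an incoming arc from an earlier node of its trace. This is a separate set cover problem at each node. In the Yes case, greedy set cover therefore explains everything with at most $(1+\ln|\Pi|)k=O(k\log n)$ arcs.

## 4 Algorithms

We compare both algorithms with a simple baseline. Let $d(s,v)$ be the number of traces that have source $s$ and contain the node $v\ne s$. The algorithm **Direct** chooses the $k$ arcs with the largest values of $d$. Let $Z$ be the sum of these values. An arc set *touches* a trace if it covers at least one of its activations.

**Lemma 3** *Direct covers at least $Z$ activations. Any set of at most $k$ arcs touches at most $Z$ traces. Moreover, $\mathrm{OPT}\le\min\{k,n^2/k\}\,Z$.*

*Proof* The arc $(s,v)$ alone covers $d(s,v)$ activations, and these sets of activations are disjoint for different arcs. This proves the first claim. A trace touched by $A'$ is counted in $d(s,v)$ for some $(s,v)\in A'$, which proves the second.

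Every covered node is the head of a chosen arc. So $k$ arcs cover at most $k$ activations per trace, and $\mathrm{OPT}\le kZ$. Finally, the $n(n-1)$ values of $d$ sum to $M$. Hence $Z\ge kM/n^2\ge k\,\mathrm{OPT}/n^2$. □

### 4.1 Greedy algorithm

The algorithm **Greedy** of Bonchi et al. (2013) starts with no arcs. In each of $k$ rounds it adds an arc that increases the coverage the most.

**Theorem 2** *For all $n$ and $k$, the worst-case ratio of Greedy for RECONSTRUCTION lies between $\frac1{200}\min\{k,n^2/k\}$ and $\frac{e}{e-1}\min\{k,n^2/k\}$.*

*Proof* Consider the $Z$ activations that are covered by single arcs of Direct. When Greedy has coverage $g$, at least $Z-g$ of them are uncovered. One of the $k$ arcs of Direct then has gain at least $(Z-g)/k$. After $k$ rounds the coverage is at least $(1-(1-1/k)^k)Z\ge(1-1/e)Z$. Lemma 3 gives the upper bound.

The lower bound is trivial unless $n\ge15$ and $2\le k\le n^2/8$. In that range, choose $k$ different ordered pairs among $\lceil n/2\rceil$ of the nodes. Include each pair twice as a trace, and call these pairs *decoys*. Let
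$$p=\min\{\lfloor k/2\rfloor,\lfloor n/5\rfloor\}\ge\min\{k/3,\,n/10\}.$$
On $2p+1$ of the remaining nodes, add the traces $(s_i,x,v_1,\dots,v_p)$ for $1\le i\le p$.

As long as only decoys have been chosen, an unused decoy has gain 2 and every other arc has gain at most 1. So Greedy chooses the decoys and has coverage $2k$. The $2p\le k$ arcs $(s_i,x)$ and $(x,v_i)$ have coverage at least $p^2$. The ratio is at least $p^2/(2k)\ge\min\{k,n^2/k\}/200$. □

### 4.2 Hub algorithm

The algorithm **Hub** returns the better of Direct and a second solution, which depends on the budget. For $k=1$ it returns Direct, which is optimal.

**Large budgets ($k\ge2n$).** Let $r=\lfloor k/(2n)\rfloor$ and $\theta=\sqrt{n/r}$. Call an activation $(\phi,v_j)$ *late* if $j\ge\theta$, and say that each of $v_1,\dots,v_j$ *serves* it. Choose $r$ hubs in turn, each serving the largest number of late activations not yet served. Take all arcs that enter or leave a hub. There are at most $2rn\le k$ of them, and they cover every activation served by a hub.

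**Small budgets ($2\le k<2n$).** Let $m=\lfloor k/2\rfloor$. Consider a node $x$ and sets $P,Q$ of at most $m$ nodes each. Let $Y(x,P,Q)$ count the activations $(\phi,v)$ such that the source of $\phi$ is in $P$, the node $v$ is in $Q$, and $x$ lies strictly between them in $\phi$. The arcs from $P$ to $x$ and from $x$ to $Q$ cover these activations, and there are at most $k$ such arcs.

Partition $V$ into $\lceil n/m\rceil\le2n/m$ parts of size at most $m$. For every node $x$ and every part $Q$, find the best $P$. This only requires sorting, since $Y$ is additive over the members of $P$. Keep the best triple.

**Theorem 3** *Hub is a deterministic polynomial-time algorithm for RECONSTRUCTION with ratio at most $\min\{k,\ 10\sqrt n,\ 10n/\sqrt k\}$.*

*Proof* The running time is clear from the description, and the bound $k$ follows from Lemma 3. Let $g\ge Z$ be the coverage of Hub, and let $A^*$ be an optimal solution. We may assume that $k\ge2$ and $g>0$.

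Suppose that $k\ge2n$. Then $k/(4n)\le r\le n$, so $1\le\theta\le2n/\sqrt k$. Each late activation is served by at least $\theta$ of the $n$ nodes. Each new hub therefore serves at least a fraction $\theta/n$ of those that remain. The fraction of late activations served at the end is at least
$$1-(1-\theta/n)^r\ge1-e^{-1/\theta}\ge\frac1{2\theta}.$$
Hence there are at most $2\theta g$ late activations. By Lemma 3, $A^*$ touches at most $Z$ traces, so it covers at most $\theta Z$ other activations. Thus $\mathrm{OPT}\le3\theta g\le6gn/\sqrt k$. Both remaining bounds follow, because $n/\sqrt k\le\sqrt n$.

Suppose now that $k<2n$. Let $C_\phi$ be the number of activations of $\phi$ covered by $A^*$. There are $\sum_\phi\binom{C_\phi}2$ triples $(\phi,x,v)$ in which $x$ precedes $v$ and both are covered by $A^*$ in $\phi$. In each triple, $x$ is one of at most $k$ heads of arcs of $A^*$, and the source is one of at most $k\le3m$ tails. Split the tails into three sets of size at most $m$. Once we fix $x$, the set containing the source, and the part containing $v$, at most $g$ triples remain. Therefore
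$$\sum_\phi\binom{C_\phi}2\le k\cdot3\cdot\frac{2n}m\cdot g\le18ng.\tag{7}$$
At most $Z$ of the numbers $C_\phi$ are nonzero. By the Cauchy–Schwarz inequality,
$$\mathrm{OPT}^2\le Z\sum_\phi C_\phi^2\le g\left(\mathrm{OPT}+2\sum_\phi\binom{C_\phi}2\right).\tag{8}$$
So $\rho=\mathrm{OPT}/g$ satisfies $\rho^2\le\rho+36n$, and $\rho\le1+6\sqrt n\le7\sqrt n$. Since $k<2n$, this is also at most $10n/\sqrt k$. □

### 4.3 Comparing Greedy and Hub

Table 1 collects the bounds. Returning the better of Greedy and Hub gives the guarantee of Theorem 3 and never lowers the coverage that Greedy attains.

**Table 1** Approximation ratios for $k=\lceil n^\alpha\rceil$, with $\alpha$ rational and $\varepsilon>0$ fixed

| Budget | Greedy | Hub | NP-hard to achieve |
|---|---|---|---|
| $0<\alpha<1$ | $\Theta(k)$ | $O(\min\{k,\sqrt n\})$ | $n^{-\varepsilon}\sqrt k$ |
| $\alpha=1$ | $\Theta(n)$ | $O(\sqrt n)$ | $n^{1/2-\varepsilon}$ |
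| $1<\alpha<2$ | $\Theta(n^2/k)$ | $O(n/\sqrt k)$ | $n^{1-\varepsilon}/\sqrt k$ |

The gap in the first row is tied to dense subgraph problems. Let $Y^*$ be the maximum of $Y(x,P,Q)$ over all $x$ and all $P,Q$ of size at most $m$. For fixed $x$, this is a weighted bipartite densest subgraph problem with $m$ nodes chosen on each side. If we also split the heads of $A^*$ into three sets, the count leading to (7) gives $\sum_\phi\binom{C_\phi}2\le9kY^*$. By (8), a $\lambda$-approximation for $Y^*$ would then give ratio $1+\sqrt{18k\lambda}$ for RECONSTRUCTION. So any polynomial improvement on our lower bound for $\alpha<1$ would imply polynomial-factor hardness for that densest subgraph problem.

## 5 Conclusions

Assuming P ≠ NP, the approximation exponent of model-free network reconstruction is $1-\alpha/2$ for budgets $k=\lceil n^\alpha\rceil$ with rational $1\le\alpha<2$. This is half the exponent of the greedy algorithm. Over all budgets, the exponent is $1/2$.

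Three questions remain. What is the right ratio when $k$ is polynomially smaller than $n$? Can the factor $n^\varepsilon$ in Theorem 1 be replaced by a polylogarithmic or constant factor? Finally, our results concern worst-case coverage, and we have run no experiments. Do hub solutions also help to identify the true arcs of real networks?
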